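# Optimal Constraint Violation Guarantees for Distributed Convex Optimization over Unknown Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents that minimize a sum of strongly convex objectives under local constraints and a coupling equality constraint. They communicate over a time-varying directed graph of which they know only their own out-degrees. Existing violation bounds in this setting contain network constants that the agents cannot evaluate. We ask which bounds $v_T$ a convergent algorithm can guarantee at every iteration $T$, whatever the network is. We give a necessary and sufficient condition in terms of the lengths of coordinate paths in an explicit convex set. For polyhedral local sets exactly three answers occur: zero violation, $e^{-o(T)}$, or any bound with $Tv_T\to\infty$. Network utility maximization with distinct routes is of the last kind, so $(\ln T)/T$ can be guaranteed and $O(1/T)$ cannot. For semialgebraic sets the critical exponent is rational or infinite, and every rational exponent $a\ge1$ occurs. Finally, when a Lagrange multiplier exists, a guarded regularized dual gradient algorithm meets any bound with $Tv_T\to\infty$ and converges at rate $O(T^{-\nu})$ for any chosen $\nu<2$.

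**Keywords:** Convex optimization; Distributed algorithm; Constraint violation; Push-sum; Lower bound.

## 1. Introduction

In economic dispatch, rate control and many other networked problems, agents share a resource through a coupling constraint. If the iterates of a distributed algorithm are applied to the system while the algorithm runs, a violation of this constraint is a physical imbalance. One would then like to know in advance how large it can be.

Dual methods satisfy the coupling constraint in the limit. Falsone et al. [1] treated balanced networks. The push-sum protocol [2, 3] removes the need for balance, and convergence rates over time-varying directed graphs are given in [4, 5, 6, 7]. Complexity lower bounds for fixed networks are proved in [8].

Our starting point is the regularized dual gradient algorithm of Gu, Wu and Li [4]. They impose no constraint qualification, and their agents know nothing about the graph sequence beyond their out-degrees. Theorem 3 of [4] states a violation bound of order $\sqrt{\ln T/T}$, with a constant that depends on the unknown graph sequence. The agents therefore cannot use it as a guarantee. (With fixed regularization that theorem also needs a bias term. In the notation of [4], take $m$ agents on a complete graph with $f_i(x)=x^2/2$, $X_i=[-2,2]$, $A_i=b_i=\gamma_i=1$ and $\theta_i[0]=-1/2$. The iterates stay at $x_i=1/2$, with violation $m/2$.)

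A second group of methods keeps every iterate feasible. These methods work on undirected or weight-balanced graphs [9, 10, 11, 12, 13]. In particular, Wu et al. [11] found a subspace condition that is necessary for a class of feasible updates on a fixed undirected graph. In the model of [4], a sender does not know who will receive its message, and so cannot arrange an exchange with a chosen partner. This resembles the coordinated attack problem, for which Varghese and Lynch [14] showed that the best disagreement probability after $T$ rounds is of order $1/T$.

In this paper, we determine the violation bounds that can be guaranteed without knowing the network. The contributions are threefold.

1. We characterize these bounds for arbitrary compact convex local sets and any feasible starting point. The necessity holds for all algorithms, with unlimited messages and computation.
2. We evaluate the characterization. It gives a trichotomy for polytopes and a critical exponent for semialgebraic sets.
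3. We attain every bound with $Tv_T\to\infty$ by a regularized dual method that uses short messages and no agent labels, provided that a multiplier exists.

Unlike the bounds in [4, 5, 6, 7], ours contain no network constant and come with matching impossibility results. Unlike [9, 10, 11, 12, 13], we allow unbalanced time-varying graphs and also cover problems in which some violation is unavoidable. The lower bound uses a chain of indistinguishable executions, an idea taken from coordinated attack [14]. The upper bound uses the standard reading of push-sum as the law of a random walk [2]. The new ingredient is a convex set on which these two arguments match exactly.

Section 2 describes the problem and the model. Section 3 presents the algorithms and the main results, which are proved in Section 4. Section 5 works out two applications, and Section 6 concludes.

*Notation.* Norms are Euclidean, and $\operatorname{ri}$ denotes the relative interior. For $x=(x_1,\dots,x_m)$, the point $(x_{-k},\xi)$ is $x$ with block $k$ replaced by $\xi$. The point $x^{[k]}$ is $x$ with every block except block $k$ set to zero. The letters $c,C$ denote positive constants that may change from line to line.

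## 2. Distributed optimization with guaranteed constraint violation

### 2.1. The constrained problem

As in [4], $m\ge2$ agents solve
$$
\min_{x\in X}\ F(x):=\sum_{i=1}^m f_i(x_i)\qquad\text{s.t.}\qquad r(x):=\sum_{i=1}^m(A_ix_i-b_i)=0, \tag{1}
$$
where $X=X_1\times\dots\times X_m$, $X_i\subset\mathbb R^{n_i}$ and $A_i\in\mathbb R^{p\times n_i}$. Let $P$ be the feasible set. The system starts at a given point $x^0\in P$. Each agent can measure its variable from $x_i^0$, so in the algorithms and proofs we take $x^0=0$ and $r(x)=\sum_iA_ix_i$.

Define
$$
\omega(x):=\max_{1\le k\le m}\ \min_{\xi\in X_k}\|r(x_{-k},\xi)\|,\qquad S_v:=\{x\in X:\ \omega(x)\le v\}. \tag{2}
$$
Thus $x\in S_v$ means that each agent, acting alone, could bring the violation down to $v$. A minimizer $\xi$ in (2) is called a *repair* of $x$ by agent $k$.

A *staircase* of length $N$ is a sequence $z^0,\dots,z^N$ in which $z^l$ differs from $z^{l-1}$ in at most one block, with index $i_l$. The *sweep* from $x$ to $x'$ is the staircase of length $m$ that replaces the blocks of $x$ by those of $x'$ in order.

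For $v\ge0$ and $\varepsilon>0$, let $N(v,\varepsilon)$ be the least $N\ge1$ such that every $q\in P$ admits a staircase with
$$
z^0=x^0,\qquad z^0,\dots,z^N\in S_v,\qquad \|r(z^N)\|\le v,\qquad \|z^N-q\|\le\varepsilon. \tag{3}
$$
If there is no such $N$, put $N(v,\varepsilon)=\infty$. This quantity is nonincreasing in both arguments, and it depends only on the constraints and on $x^0$.

### 2.2. Assumptions and communication model

**Assumption 1.** Each $f_i:\mathbb R^{n_i}\to\mathbb R$ is strongly convex, and each $X_i$ is compact and convex.

Problem (1) then has a unique solution $x^*$. The function $\omega$ is continuous and convex, and $\omega(x)\le\|r(x)\|$ on $X$. Hence $S_v$ is a compact convex set containing $P$. We write
$$G=1+\sum_i\max_{x_i\in X_i}\|A_ix_i\|,\qquad D=1+\operatorname{diam}X.$$

In round $t=0,1,\dots$ the agents communicate over a directed graph $\mathcal G[t]$. Let $d_j[t]$ be the out-degree of agent $j$, counting $j$ itself. The push-sum matrix has entries $W_{ij}[t]=1/d_j[t]$ if $i=j$ or $j\to i$ is an edge, and $W_{ij}[t]=0$ otherwise. It is column stochastic.

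**Assumption 2.** For some integer $B$, unknown to the agents, the union of $\mathcal G[kB],\dots,\mathcal G[(k+1)B-1]$ is strongly connected for every $k\ge0$.

It matters that $B$ is unknown. Otherwise the agents could flood their data for $mB$ rounds and then move simultaneously.

An *algorithm* is any rule of the following kind. In round $t$, agent $i$ learns $d_i[t]$, broadcasts a message to its out-neighbors, and receives the messages of its in-neighbors. After rounds $0,\dots,T-1$ it outputs $x_i[T]\in X_i$. An agent that has neither sent nor received a message outputs $x_i^0$. Messages and computation are unrestricted. The agents may know $m$, their labels and all constraint data, but $f_i$ is initially known only to agent $i$.

**Definition 1.** A sequence $(v_T)_{T\ge1}$ of nonnegative numbers is *attainable* if there is an algorithm such that, for all objectives and graph sequences satisfying Assumptions 1 and 2,
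$$
\|r(x[T])\|\le v_T\quad\text{for every }T,\qquad\text{and}\qquad x[T]\to x^*. \tag{4}
$$

Every finite list of graphs is the beginning of a sequence that satisfies Assumption 2 for some $B$. The inequality in (4) must therefore hold on every graph sequence.

## 3. Algorithms and main results

### 3.1. Two push-sum algorithms

Both algorithms work in stages indexed by $n=4,8,16,\dots$. Stage $n$ uses rounds $n,\dots,2n-1$, and its result is the output at all times $2n\le T<4n$. Before time 8 the output is $x^0$. The tolerance of stage $n$ is
$$\bar v_n:=\min_{2n\le T<4n}v_T.$$

The first algorithm simulates a courier that walks randomly on the network and works through a staircase. Step $l$ is taken when the courier visits agent $i_l$. Meanwhile, the agent that hosts the courier repairs the current point. Push-sum computes the expectation of this process deterministically.

**Algorithm 1. Staircase push-sum, stage $n$.**

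*Common data.* Fix an accuracy $\varepsilon_n$, a finite $\varepsilon_n$-net $Q\subset P$ of $P$, and $N=N(\bar v_n,\varepsilon_n)$. For each $q\in Q$, fix a staircase (3) with $v=\bar v_n$ and $\varepsilon=\varepsilon_n$. For $l<N$, let $\xi_k^l$ be a repair of $z^l$ by agent $k$, and put $\xi_k^N=z_k^N$. If $N=\infty$, the stage returns $x^0$.

1. For $n/2$ rounds, flood the labeled lists $(f_i(q_i))_{q\in Q}$.
2. Each agent sets $y_i=0$ and $\pi_i^l=0$ for $0\le l\le N$. If agent 1 has all $m$ lists, it selects $q\in Q$ minimizing $F$ and sets $\pi_1^0=1$. Every message that carries positive mass also names $q$.
3. In each of the remaining $n/2$ rounds, agent $i$ updates $\pi_i^l\leftarrow\sum_jW_{ij}[t]\pi_j^l$ for all $l$. Then, for each $l$ with $i_l=i$, in increasing order, it sets
$$y_i\leftarrow y_i+\pi_i^{l-1}(z_i^l-z_i^{l-1}),\qquad \pi_i^l\leftarrow\pi_i^l+\pi_i^{l-1},\qquad \pi_i^{l-1}\leftarrow0.$$
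4. Agent $i$ returns $y_i+\sum_l\pi_i^l(\xi_i^l-z_i^l)$.

Algorithm 1 uses shared constraint data and long messages, and its purpose is to establish what is attainable. The second algorithm needs only local data and a bound $M\ge m$, and it sends $p+1$ numbers per round. It is built on the regularized dual function of [4], which we normalize as
$$
\psi_\gamma(\lambda)=\frac\gamma2\|\lambda\|^2-\frac1m\sum_{i=1}^m\min_{x_i\in X_i}\{f_i(x_i)+\lambda^\top A_ix_i\}.
$$
If $x_i(\lambda)$ denotes the inner minimizer, then $\nabla\psi_\gamma(\lambda)=\gamma\lambda-\frac1m\sum_iA_ix_i(\lambda)$.

**Algorithm 2. Guarded regularized dual gradient algorithm, stage $n$.**

*Parameters.* Fix $\nu\in(1,2)$. Put $\gamma=n^{-\nu}$, $\chi=\sqrt{\gamma/\ln n}$, $\ell=\lceil\ln^2n\rceil$ and $K=\lfloor n/(4\ell)\rfloor$.

1. During the first $n/2$ rounds, each agent runs its own copy of Nesterov's iteration from $\lambda^0=\mu^0=0$:
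$$\lambda^j=\mu^{j-1}-\frac{\gamma\mu^{j-1}-g^j}{\ln n},\qquad \mu^j=\lambda^j+\frac{1-\chi}{1+\chi}(\lambda^j-\lambda^{j-1}),\qquad j=1,\dots,K.$$
Here $g^j$ is obtained from the vectors $A_ix_i(\mu^{j-1})$ by $\ell$ rounds of push-sum averaging, followed by $\ell$ rounds of coordinatewise maximum consensus.
2. Agent $i$ sets $w_i=x_i(\lambda^K)$, $\alpha_i=0$, $\theta_i=0$ and $\rho_i=1$.
3. In each of the remaining $n/2$ rounds, agent $i$ updates $\theta_i\leftarrow\sum_jW_{ij}[t]\theta_j$ and $\rho_i\leftarrow\sum_jW_{ij}[t]\rho_j$. If it has ever sent or received a message, and if
$$\|\theta_i+\tfrac2nA_iw_i\|\le\bar v_n\rho_i/M, \tag{5}$$
then it adds $\frac2nA_iw_i$ to $\theta_i$ and adds $\frac2n$ to $\alpha_i$.
4. Agent $i$ returns $\alpha_iw_i$.

### 3.2. Statement of main results

Assumption 1 is in force throughout. The first theorem needs no constraint qualification and no regularity of the sequence $(v_T)$.

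**Theorem 1 (Attainable bounds).** A sequence $(v_T)$ is attainable if and only if
$$
\lim_{T\to\infty}\frac{N(v_T,\varepsilon)}{T}=0\qquad\text{for every }\varepsilon>0. \tag{6}
$$
In that case Algorithm 1 attains it, for a suitable sequence $\varepsilon_n$.

To evaluate (6), let $E_i=\operatorname{span}\{A_i(x_i-x_i^0):x\in P\}$. This is the space in which the resource use of agent $i$ varies over the feasible set. We call the agents *interchangeable* if $E_1=\dots=E_m$. This condition plays the role that reachability plays for fixed undirected graphs in [11].

**Theorem 2 (Polyhedral trichotomy).** Suppose that every $X_i$ is a polytope.

(i) If the agents are not interchangeable, then $(v_T)$ is attainable if and only if $Tv_T\to\infty$.

(ii) If they are interchangeable and some staircase in $S_0$ joins $x^0$ to $\operatorname{ri}P$, then $v_T\equiv0$ is attainable.

(iii) If they are interchangeable and there is no such staircase, then $(v_T)$ is attainable if and only if $\liminf_{T\to\infty} v_T^{1/T}\ge1$.

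For general compact convex $X_i$, part (ii) remains true, and part (i) remains true if $P$ meets $\operatorname{ri}X$.

If $x^0\in\operatorname{ri}X$, then $x^0\in\operatorname{ri}P$. From a Slater point, therefore, either violation can be avoided altogether or even $O(1/T)$ cannot be guaranteed. Without a constraint qualification, curved sets produce intermediate behavior.

**Theorem 3 (Critical exponents).**

(i) If every $X_i$ is semialgebraic, there is $a\in[1,\infty]$, rational or infinite, such that for $\beta>0$ the sequence $T^{-\beta}$ is attainable if and only if $\beta<a$.

(ii) For every real $a\ge1$ there are constraints with $m=3$ and $p=2$ for which $(v_T)$ is attainable if and only if $T^av_T\to\infty$. They are semialgebraic when $a$ is rational.

The last theorem shows that the optimal guarantee of Theorem 2(i) is compatible with fast convergence. Its multiplier hypothesis holds when the $X_i$ are polytopes or $P$ meets $\operatorname{ri}X$.

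**Theorem 4 (Guarantee and convergence rate).** Suppose that $Tv_T\to\infty$ and that, for some $\lambda^*$, the point $x^*$ minimizes $F+\lambda^{*\top}r$ over $X$. Then Algorithm 2 satisfies $\|r(x[T])\|\le v_T$ for all $T$ on every graph sequence. Under Assumption 2 it also satisfies $x[T]\to x^*$ and
$$|F(x[T])-F(x^*)|+\|r(x[T])\|=O(T^{-\nu}).$$

The constant in the last estimate depends on the network. In the setting of Theorem 2(i), this dependence cannot be removed.

## 4. Proof of main results

We begin with a standard mixing estimate (compare [3]).

**Lemma 1.** Under Assumption 2, put $\delta=m^{-mB}$ and $\eta=(1-\delta)^{1/(mB)}$. Let $\Phi$ be a product of $s$ consecutive matrices $W[t]$. If $s\ge mB$, all entries of $\Phi$ are at least $\delta$. For every $s$, the row sums of $\Phi$ are at least $\delta$, and two entries in the same row differ by at most $2\eta^s$.

*Proof.* A window of $mB$ rounds contains $m-1$ complete blocks of Assumption 2. The set of agents reached from a given agent grows in each block until it contains everyone. Positive entries of $W[t]$ are at least $1/m$. This proves the first claim for $s=mB$, and column stochasticity extends it to larger $s$. For $s<mB$ the diagonal entries are at least $\delta$, so the bound on row sums follows. Finally, each window of $mB$ rounds contracts the total variation distance between columns by a factor of at most $1-\delta$. ∎

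The next lemma extracts a staircase from an arbitrary algorithm.

**Lemma 2.** Fix the objectives and a time $T$. Suppose that an algorithm satisfies $\|r(x[T])\|\le v$ on every graph sequence. Consider a sequence with at most one edge per round and with $e$ edges in total before time $T$. Then a staircase of length $2e$ in $S_v$ joins $x^0$ to the output $x[T]$. Each edge contributes one step by its sender and one by its receiver.

*Proof.* For $0\le l\le e$, let run $l$ be the execution in which the first $l$ edges are kept and all later edges are deleted. Let $u^l$ be its output at time $T$. Then $u^0=x^0$, $u^e=x[T]$ and $\|r(u^l)\|\le v$.

Let the $l$th edge be $i\to j$. Only $i$ and $j$ can distinguish run $l$ from run $l-1$. Hence, with $z=(u^{l-1}_{-i},u_i^l)$, the points $u^{l-1},z,u^l$ form a staircase. It remains to show that $z\in S_v$.

Agent $i$ can change $z$ into $u^{l-1}$, which has violation at most $v$. For $k\ne i$, modify run $l$ by replacing its last edge with $i\to k$. Agent $i$ sees the same out-degree and hears nothing afterwards, so it still outputs $u_i^l$. Every agent other than $i$ and $k$ has the same history as in run $l-1$. The output of the modified run thus agrees with $z$ outside block $k$, and its violation is at most $v$. Therefore $\omega(z)\le v$. ∎

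**Proof of Theorem 1.** *Necessity.* Fix $\varepsilon>0$ and an integer $h\ge1$. Activate the edges $1\to2,\ 2\to3,\dots,m\to1$ cyclically, one in every $h$th round. Assumption 2 holds with $B=mh$.

Let $Q\subset P$ be a finite $\varepsilon/2$-net of $P$. For $q\in Q$, the objectives $f_i(x_i)=\|x_i-q_i\|^2$ have solution $q$. For all large $T$, the output in each of these finitely many instances is within $\varepsilon/2$ of its solution. Lemma 2 gives $N(v_T,\varepsilon)\le2\lceil T/h\rceil$ for all large $T$. Since $h$ is arbitrary, (6) follows.

*Sufficiency.* We have $\bar v_n=v_T$ for some $T\in[2n,4n)$. Thus (6) gives $N(\bar v_n,\varepsilon)=o(n)$ for each $\varepsilon$. By a diagonal choice there are $\varepsilon_n\to0$ with $N(\bar v_n,\varepsilon_n)=o(n)$. Run Algorithm 1 with these accuracies.

Consider stage $n$ on any graph sequence. If no mass is created, the result is $x^0$. Otherwise step 3 preserves
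$$\pi_k^l\ge0,\qquad\sum_{k,l}\pi_k^l=1,\qquad y=\sum_{k,l}\pi_k^lz^l.$$
The last identity holds because mixing preserves $\sum_k\pi_k^l$ and because $z^l-z^{l-1}$ vanishes outside block $i_l$. The result of the stage is therefore
$$
\sum_{k,l}\pi_k^l\,(z^l_{-k},\xi_k^l). \tag{7}
$$
This is a convex combination of points of $X$ with violation at most $\bar v_n$, which proves the inequality in (4). An agent that has never communicated holds no mass and returns $x_i^0$.

Now let Assumption 2 hold and let $n\ge2mB$. Agent 1 receives all lists and selects a point $q_n$. Since $\varepsilon_n\to0$, we have $F(q_n)\to F(x^*)$, and hence $q_n\to x^*$.

The array $\pi$ is the law of a courier that moves according to $W[t]$ and advances from index $l-1$ to $l$ on visiting $i_l$. By Lemma 1, from any state it is at a prescribed agent $mB$ rounds later with probability at least $\delta$. Its expected completion time is thus at most $mBN/\delta$. By Markov's inequality, the mass with index below $N$ at the end of the stage is at most $2mBN/(\delta n)$. The distance from (7) to $q_n$ is consequently at most $\varepsilon_n+2DmBN/(\delta n)$, which tends to zero. ∎

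**Proof of Theorem 2.** We use Hoffman's bound [15]: the distance to the solution set of a fixed consistent system of linear equalities and inequalities is at most a constant times the residual.

*Part (i).* For $q\in P$ and $v>0$, divide the segment from $0$ to $q$ into $\lceil G/v\rceil$ equal pieces, and cross each piece by a sweep. Every point visited has violation at most $v$. So, for all compact convex $X_i$,
$$
N(v,\varepsilon)\le m\lceil G/v\rceil. \tag{8}
$$

For the lower bound we need
$$
\operatorname{dist}(x,P)\le C\|r(x)\|\qquad(x\in X). \tag{9}
$$
For polytopes this is Hoffman's bound. If instead $P$ meets $\operatorname{ri}X$, then $0\in\operatorname{ri}r(X)$. There is then $\sigma>0$ such that, whenever $r(x)\ne0$, some $x'\in X$ has $r(x')=-\sigma r(x)/\|r(x)\|$. The segment $[x,x']$ meets $P$ within distance $D\|r(x)\|/\sigma$ of $x$, which gives (9).

Choose $i,k$ with $E_i\not\subset E_k$. There are a unit vector $\zeta\perp E_k$ and a point $q\in P$ with $\zeta^\top A_iq_i\ne0$. Let $x\in S_v$. Applying (9) after a repair by agent $k$ shows that $\sum_{j\ne k}A_jx_j$ is within $Cv$ of $E_k$. Applying it after a repair by another agent shows the same for $A_kx_k$. Hence
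$$|\zeta^\top r(x)|\le Cv\qquad(x\in S_v).$$

A step by agent $i$ changes $\zeta^\top A_ix_i$ exactly as much as it changes $\zeta^\top r(x)$, so by at most $2Cv$. Other steps do not change it. For small $\varepsilon$ we obtain $N(v,\varepsilon)\ge c/v$ and $N(0,\varepsilon)=\infty$. Together with (8) and Theorem 1, this proves (i).

*Part (ii).* Let $E$ be the common space and let $x^c\in\operatorname{ri}P$. The image of $P$ under $x\mapsto A_kx_k$ has affine hull $E$ and contains $A_kx_k^c$ in its relative interior. Say that a point has *depth* $s\in(0,1]$ if it lies in $sx^c+(1-s)P$. By convexity there is $\sigma>0$ such that every point $x$ of depth $s$ satisfies
$$A_kx_k+e\in A_kX_k\qquad\text{for all }k\text{ and all }e\in E\text{ with }\|e\|\le s\sigma.$$

Along a sweep between feasible points, the residual lies in $E$. Hence a sweep between two points $x,x'$ of depth $s$ stays in $S_0$ whenever
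$$
\sum_j\|A_j(x_j'-x_j)\|\le s\sigma. \tag{10}
$$
Given $q\in P$ and $\varepsilon\le1$, take $s=\varepsilon/D$. The segment from $x^c$ to $sx^c+(1-s)q$ has depth $s$ throughout and ends within $\varepsilon$ of $q$. By (10), it can be crossed in $S_0$ by $\lceil2G/(s\sigma)\rceil$ sweeps. Taking $x^c$ to be the end of the staircase in the hypothesis gives $N(0,\varepsilon)<\infty$, and Theorem 1 applies.

*Part (iii), upper bound.* Fix $x^c\in\operatorname{ri}P$ and $0<v\le1$. The sweep from $0$ to $(v/G)x^c$ lies in $S_v$. By (10), one sweep in $S_0$ leads from $sx^c$ to $s'x^c$ whenever $s\le s'\le\min\{1,(1+\sigma/G)s\}$. We reach $x^c$ in this way and then continue as in part (ii). This gives
$$
N(v,\varepsilon)\le C\ln(1/v)+C_\varepsilon. \tag{11}
$$

*Part (iii), lower bound.* The set $S_0$ is the projection of the polytope
$$\{(x,\xi)\in X\times X:\ r(x_{-k},\xi_k)=0\text{ for all }k\}.$$
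So $S_0$ is a polytope, and Hoffman's bound gives $\operatorname{dist}(x,S_0)\le Cv$ for $x\in S_v$.

Let $R$ be the set of ends of staircases in $S_0$ that start at $0$. After inserting trivial steps, any two staircases have the same length and the same indices $i_l$. Hence $R$ is convex. Let $\mathcal F$ be the smallest face of $S_0$ containing $R$, and choose $z\in R\cap\operatorname{ri}\mathcal F$. For each $x\in\mathcal F$ we can write
$$
z=(1-\tau)z'+\tau x\qquad\text{with }z'\in\mathcal F,\quad 0<\tau<1. \tag{12}
$$
We draw two consequences.

First, no step in $S_0$ leaves $\mathcal F$. Indeed, let $x\in\mathcal F$ and $x'\in S_0$ differ in one block. By (12), the point $(1-\tau)z'+\tau x'\in S_0$ is one step from $z$, so it lies in $R\subset\mathcal F$. Since $\mathcal F$ is a face, $x'\in\mathcal F$.

Second, $x^c\notin\mathcal F$. Otherwise, apply (12) to $x=x^c$, and let $q'\in P$ be obtained from $z'$ through a repair by agent 1. The point $(1-\tau)q'+\tau x^c$ lies in $\operatorname{ri}P$ and is one step from $z$, contrary to the hypothesis.

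Now apply Hoffman's bound, for each $i$, to the system
$$u\in\mathcal F,\qquad u'\in S_0,\qquad u_j=u_j'\quad(j\ne i).$$
It is consistent, and all its solutions have $u'\in\mathcal F$. Consecutive points $x,x'$ of a staircase in $S_v$ therefore satisfy
$$\operatorname{dist}(x',\mathcal F)\le C\big(\operatorname{dist}(x,\mathcal F)+v\big).$$
After $N$ steps from $0$, the distance to $\mathcal F$ is at most $(C+1)^Nv$. For $\varepsilon<\frac12\operatorname{dist}(x^c,\mathcal F)$, it follows that $N(v,\varepsilon)\ge c\ln(1/v)-C$ and $N(0,\varepsilon)=\infty$. With (11), condition (6) becomes $\max\{0,\ln(1/v_T)\}=o(T)$, which is the claim. ∎

For Theorem 3 we replace staircases by a convex feasibility problem of fixed dimension. For $0<v\le1/2$ and $\varepsilon>0$, let $L(v,\varepsilon)$ be the least $L\ge1$ with the following property. For every $q\in P$ there are $z,z'\in X$, differing at most in block 1, such that
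$$
z\in S_v,\qquad z-z^{[i]}/L\in S_v\ \ (1\le i\le m),\qquad\|r(z')\|\le v,\qquad\|z'-q\|\le\varepsilon. \tag{13}
$$
The choice $z=z'=q$ shows that $L=G/v$ has this property, and the least value exists by compactness.

**Lemma 3.** For $0<v\le1/2$ and $0<\varepsilon\le1$,
$$\frac{\varepsilon}{2D}\,L(v,2\varepsilon)\le N(v,\varepsilon)\le C\,L(v,\varepsilon)\ln(1/v).$$

*Proof.* Let $z,z'$ satisfy (13). The sweep from $0$ to $(v/G)z$ lies in $S_v$. Suppose that $0<s\le s'\le1$ and $\tau:=1-s/s'\le1/(mL)$. The sweep from $sz$ to $s'z$ visits the points $s'(z-\tau\sum_{i>j}z^{[i]})$. These are convex combinations of $0$, $z$ and the points $z-z^{[i]}/L$, so they lie in $S_v$. Thus $\lceil mL\ln(G/v)\rceil$ further sweeps reach $z$, and one more step reaches $z'$. This proves the upper bound.

Conversely, take a staircase (3) with increments $\Delta_l=z^l-z^{l-1}$. Let $\bar z$ be the average of the midpoints of its $N$ steps. By convexity,
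$$
\bar z+\frac1{2N}\sum_l\tau_l\Delta_l\in S_v\qquad\text{whenever all }|\tau_l|\le1. \tag{14}
$$
Put $s=\varepsilon/D$ and $z=(1-s)z^N+s\bar z\in S_v$. Then $z=\sum_l\tau_l\Delta_l$ with all $\tau_l\in[0,1]$, and so $z^{[i]}=\sum_{l:\,i_l=i}\tau_l\Delta_l$. By (14), $z-\frac{s}{2N}z^{[i]}\in S_v$.

Let $\hat z$ be obtained from $\bar z$ through a repair by agent 1, and put $z'=(1-s)z^N+s\hat z$. Then $\|r(z')\|\le v$ and $\|z'-q\|\le2\varepsilon$. Hence $L(v,2\varepsilon)\le2N/s$. ∎

**Proof of Theorem 3.** *Part (i).* We use three standard facts of real algebraic geometry [16].

- A function defined by a first-order formula from semialgebraic data is semialgebraic.
- The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.
- A positive semialgebraic function of $v$ is asymptotic, as $v\downarrow0$, to a constant times a rational power of $v$.

Thus $L$ is semialgebraic, and $L(v,\varepsilon)\sim c_\varepsilon v^{-\kappa(\varepsilon)}$ with $\kappa(\varepsilon)$ rational. Since $1\le L\le G/v$, we have $\kappa(\varepsilon)\in[0,1]$.

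Let $H(v,\varepsilon,L)$ be a nonzero polynomial that vanishes on the graph of $L$. For all but finitely many $\varepsilon$, the polynomial $H(\cdot,\varepsilon,\cdot)$ is nonzero. Two of its monomials must then have the same order along the graph as $v\downarrow0$. So $\kappa(\varepsilon)$ is a ratio of integers bounded in absolute value by $\deg H$. The function $\kappa(\cdot)$ is monotone and takes finitely many values, so it equals a constant $\kappa$ for small $\varepsilon$.

For all small $\varepsilon$ and $v$, Lemma 3 now gives
$$c_\varepsilon v^{-\kappa}\le N(v,\varepsilon)\le C_\varepsilon v^{-\kappa}\ln(1/v).$$
By Theorem 1, $T^{-\beta}$ is attainable exactly when $\beta\kappa<1$. Take $a=1/\kappa$.

*Part (ii).* Let $x^0=0$ and
$$X_1=X_2=[-1,1],\qquad X_3=\{(s,h):|s|^a\le h\le1\},\qquad r(x)=(x_1+x_2+s,\ h).$$
The feasible points are those with $x_1=-x_2$ and $x_3=0$. Let $v\le1$. If $x\in S_v$, the repair by agent 3 shows that $|x_1+x_2|\le v+v^{1/a}\le2v^{1/a}$. A step therefore changes $x_1$ by at most $4v^{1/a}$, and $N(v,1/2)\ge v^{-1/a}/8$.

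Conversely, every $x\in X$ with $x_3=0$ and $|x_1+x_2|\le v^{1/a}$ lies in $S_v$. Agents 1 and 2 can repair it exactly, and agent 3 can use $s=-(x_1+x_2)$ and $h=|s|^a$. Alternating steps of agents 1 and 2 give $N(v,\varepsilon)\le2\lceil v^{-1/a}\rceil$. Theorem 1 completes the proof. ∎

**Proof of Theorem 4.** Step 3 of Algorithm 2 preserves
$$\|\theta_i\|\le\bar v_n\rho_i/M,\qquad\sum_i\rho_i=m,\qquad\sum_i\theta_i=\sum_i\alpha_iA_iw_i.$$
Also $0\le\alpha_i\le1$. On every graph sequence, the result of the stage thus lies in $X$ and has violation at most $\bar v_n$.

Now let Assumption 2 hold and let $n$ be large. By strong convexity, the maps $x_i(\cdot)$ are Lipschitz. So $\psi_\gamma$ is $\gamma$-strongly convex with a $(\ln n)$-Lipschitz gradient. Since $\ell\ge mB$, maximum consensus gives all agents the same $g^j$, and their copies of the iteration coincide. The averaged vectors are bounded by $G$, so by Lemma 1 each gradient error is at most $C\eta^\ell$.

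Let $\lambda_\gamma$ minimize $\psi_\gamma$. For Nesterov's iteration under these conditions, with gradient errors $e_j$, Proposition 4 of Schmidt, Le Roux and Bach [17] states that
$$
\psi_\gamma(\lambda^K)-\psi_\gamma(\lambda_\gamma)\le(1-\chi)^K\Big(\sqrt{2(\psi_\gamma(0)-\psi_\gamma(\lambda_\gamma))}+\sqrt{2/\gamma}\,\sum_{j=1}^K\|e_j\|(1-\chi)^{-j/2}\Big)^2 .
$$
By weak duality, the initial gap is at most $(F(x^*)-\min_XF)/m$. Both $(1-\chi)^K$ and $\eta^\ell$ decay faster than every power of $n$. Hence so do $\|\lambda^K-\lambda_\gamma\|$ and $\|w-x(\lambda_\gamma)\|$.

Since $\lambda^*$ minimizes $\psi_0$, we have $\|\lambda_\gamma\|\le\|\lambda^*\|$. Moreover $r(x(\lambda_\gamma))=m\gamma\lambda_\gamma$. The minimizing properties of $x^*$ and $x(\lambda_\gamma)$ then give
$$-m\gamma\|\lambda^*\|^2\le F(x(\lambda_\gamma))-F(x^*)\le0.$$
As $F$ is Lipschitz on $X$, we obtain
$$
|F(w)-F(x^*)|+\|r(w)\|=O(n^{-\nu}). \tag{15}
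$$

It remains to show that the test (5) never fails when $n$ is large. Suppose that it has not failed before the $s$th round of step 3. Let $\Phi(s,s')$ be the product of the matrices of rounds $s'+1,\dots,s$ of that step. The vector tested by agent $i$ in round $s$ is
$$\frac2n\sum_{s'=1}^s\sum_j\Phi_{ij}(s,s')A_jw_j.$$
The current vector $\rho/m$ is a convex combination of the columns of $\Phi(s,s')$. So Lemma 1 gives $|\Phi_{ij}(s,s')-\rho_i/m|\le2\eta^{s-s'}$ and $\rho_i\ge\delta$. The tested vector therefore has norm at most
$$\frac{\rho_i}{m}\|r(w)\|+\frac{4G}{n(1-\eta)}\le\frac{C\rho_i}{n}.$$
Since $n\bar v_n\to\infty$, the test passes. By induction, $\alpha_i=1$ for all $i$ at the end of the stage, and the result is $w$. The rate follows from (15). Convergence to $x^*$ follows from compactness of $X$ and uniqueness of $x^*$. ∎

**Remark 1.** Randomization does not enlarge the set of attainable bounds, even if we only require $\mathbb E\|r(x[T])\|\le v_T$ and convergence in probability. The proof of Lemma 2 applies to the expected outputs, because $X$ is convex and $r$ is affine.

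**Remark 2.** The lower bounds in Theorems 2(i) and 3(ii) also hold if agents may move before communicating. The staircase of Lemma 2 then starts at the output of the run without edges. Changing the objectives one agent at a time joins any two such outputs by $m$ steps in $S_{v_T}$. On the cyclic graph sequence, the outputs for two instances are thus joined by $4\lceil T/h\rceil+m$ steps, and the same bounds on a single step apply.

## 5. Examples

**Network utility maximization.** In the application of [4], $X_i$ is an interval and $A_i$ is the nonzero $0$–$1$ vector describing the route of source $i$. The space $E_i$ is either $\{0\}$ or the line spanned by $A_i$. Suppose that $P$ has more than one point and that two sources have different routes. Then the agents are not interchangeable. By Theorems 2 and 4, the bound $(\ln T)/T$ is attainable with constant one, whereas $C/T$ is not attainable for any $C$.

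A strong guarantee has a cost in the transient. Consider the example of [4] with three sources and two links, whose constraints are $x_1+x_2=1$ and $x_1+x_2+x_3=1$. The repair by source 3 shows that $|x_1+x_2-1|\le v$ on $S_v$. On the cyclic graph sequence of period $B$, Lemma 2 gives
$$|x_1[T]-x_1^0|\le4v_T\lceil T/B\rceil.$$
Start at $(1,0,0)$; the optimum is $(1/2,1/2,0)$. If $v_T=(\ln T)/T$, then source 1 can be halfway to its optimal rate at a time $T\ge B$ only if $T\ge e^{B/32}$.

**Economic dispatch.** Let $p=1$ and $A_i=1$, and let each $X_i$ be a nondegenerate interval. Suppose that the demand lies strictly between the sum of the lower limits and the sum of the upper limits. Then $E_i=\mathbb R$ for every $i$, and the answer depends on the starting point.

Suppose first that at least two agents start at their lower limits and at least two at their upper limits. A first step that creates a surplus leaves some other agent at its lower limit, and that agent cannot repair it. The same holds for a deficit and the upper limits. No staircase in $S_0$ can therefore leave $x^0$, and Theorem 2(iii) applies. The bound $e^{-T/\ln(T+1)}$ is attainable, but $e^{-cT}$ is not attainable for any $c>0$.

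Otherwise we may assume, by symmetry, that at most one agent starts at its lower limit. Choose that agent, or any agent below its upper limit if there is none. Raise its output by a small $s>0$, and then lower the other outputs one at a time by $s/(m-1)$. This staircase lies in $S_0$ and ends in $\operatorname{ri}P$. By Theorem 2(ii), supply can equal demand at every iteration.

## 6. Conclusion

We have characterized the violation bounds that a convergent algorithm can guarantee over an unknown time-varying directed network. They are determined by the lengths of staircases among the points that every agent can repair alone. This gives three regimes for polytopes and a critical exponent for semialgebraic sets. When a multiplier exists, every bound with $Tv_T\to\infty$ is attained by a regularized dual method with short messages. For the smaller bounds our construction uses shared constraint data and growing messages, and we do not know whether these are necessary.
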